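\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,fullpage,hyperref}
\def\R{{\mathbb R}}
\def\N{{\mathbb N}}
\def\A{{\mathcal A}}
\def\eps{\varepsilon}
\def\tO{\widetilde O}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{Optimal quantum speed-ups for trace-bounded semidefinite relaxations of polynomial optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the order-$k$ Lasserre relaxation of a polynomial optimization problem with $n$ variables and $m$ constraints, scaled so that an optimal Gram matrix has trace at most one. Stilck Fran\c ca and Mai solve it to accuracy $\eps$ in quantum time $\tO(n^k\eps^{-4}+n^{k/2}\eps^{-5})$ when $m=0$, and with the same first term when $m>0$. Under their hypotheses we solve the unconstrained relaxation in quantum time
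\[
\tO\big(n^{k/2}\eps^{-1}+\min\{n,\eps^{-1}\}^k\eps^{-1}+\eps^{-4.5}\big).
\]
This halves the exponent of $n$. For $n\ge\eps^{-2}$, the number of queries used to produce the value and a Gram matrix is optimal in both $n$ and $\eps$, up to logarithmic factors. At fixed accuracy, a classical version matches the earlier quantum bound.

With constraints, and data of degree at most $D$, our quantum time at fixed accuracy is $2^{O(k)}\tO(n^{D/2}+\sqrt m)$, so the order $k$ no longer appears in the exponent of $n$. For an objective of full degree $2k$, the cost of querying it drops from $n^k\eps^{-4}$ to the optimal $n^k\eps^{-1/2}$ when $n\ge\eps^{-2}$. Matching lower bounds show that the quantum speed-up in the dimension is exactly quadratic in both settings. The main tool is a quantitative Newton polytope argument, which locates the large coefficients of a sum of squares from its even coefficients.
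\end{abstract}

\noindent\textbf{Keywords:} polynomial optimization, sum of squares, Lasserre's hierarchy, semidefinite programming, Newton polytope, quantum algorithm, query complexity

\tableofcontents

\section{Introduction}

Lasserre's hierarchy \cite{Las} bounds the minimum of a polynomial from below by a sequence of semidefinite programs (SDPs). In $n$ variables, the program of order $k$ has a matrix of size $\Theta(n^k)$ and $\Theta(n^{2k})$ equations, one for each monomial. Stilck Fran\c ca and Mai \cite{SM} found conditions under which these programs suit the quantum SDP solver of van Apeldoorn and Gily\'en \cite{vAG}. A rescaling bounds the trace of the Gram matrix, and a small minimizer or a simplex constraint bounds the moment vector. The resulting algorithm searches all the equations in every iteration, which accounts for its $n^k$ dependence.

We show that the trace bound allows much faster algorithms. It forces all but $O(\eps^{-2})$ of the relevant coefficients of the objective to be smaller than $\eps$. Once the large ones are known, the relaxation can be solved without forming any matrix of size $n^k$. Moreover, in the unconstrained case the large coefficients can be found without searching all $\Theta(n^{2k})$ monomials. The $\Theta(n^k)$ coefficients of the squares $x^{2\alpha}$ confine them to a set whose size does not depend on $n$. We also prove lower bounds on instances that satisfy the hypotheses of \cite{SM}.

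Section~\ref{sec:back} defines the problem and compares our bounds with earlier ones. Section~\ref{sec:pre} collects the tools and solves the relaxation when the large coefficients are given. Section~\ref{sec:main} shows how to find them and contains the main theorems. Section~\ref{sec:concl} lists what remains open. The lower bounds are proved in Appendix~\ref{app}.

\section{Background and summary of results}\label{sec:back}

\subsection{Semidefinite programming}

Take an SDP with an $N\times N$ variable of trace at most one and $M$ constraints, whose matrices have norm at most one and $s$ nonzero entries per row. Building on \cite{BS}, the quantum solver of \cite{vAG} meets all constraints to within $\eps$ in time
\[
\tO\big(s\sqrt M\,\eps^{-4}+s\sqrt N\,\eps^{-5}\big).
\]
After \cite{SM} appeared, Brand\~ao, Dalzell, Gily\'en and Vasconcelos \cite{BDGV} obtained the classical time
\[
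\tO\big(sM\eps^{-2}+sN\eps^{-4.5}\big).
\]
Both bounds are optimal in $M$ and $N$ for general SDPs \cite{BS,BDGV}. A better dependence on the dimension must therefore use the structure of the relaxation.

\subsection{Polynomial optimization}

Let $\N^n_t=\{\alpha\in\N^n:|\alpha|\le t\}$ and $v_t=(x^\alpha)_{\alpha\in\N^n_t}$. We identify a polynomial with its coefficient vector, and norms of polynomials refer to this vector. The problem is
\[
f^\star=\inf_{x\in S(g)}f(x),\qquad S(g)=\{x\in\R^n:g_1(x)\ge0,\dots,g_m(x)\ge0\}.
\]
Throughout, $\deg f\le D\le 2k$, $g_0=1$, $d_i=\lceil\deg g_i/2\rceil\le k$, and the accuracy $\eps$ lies in $(0,1)$. For $G=\diag(G_0,\dots,G_m)$ put
\[
\A(G)=\sum_{i=0}^m g_i\,v_{k-d_i}^\top G_i\,v_{k-d_i}.
\]

Two relaxations appear in \cite{SM}. We treat them together by fixing a set $J$ of exponents at which coefficients are matched only from one side. The choice $J=\{0\}$ gives Lasserre's relaxation. The choice $J=\N^n_{2k}$, allowed when $S(g)\subset\R^n_+$, gives the stronger relaxation of \cite[Section 4.3]{SM}.

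\begin{definition}\label{def:sol}
A pair $(\lambda,G)$ with $G\succeq0$ is \emph{$\eps$-feasible} if the residual $R=\lambda+\A(G)-f$ satisfies
\[
R_\gamma\le\eps\quad(\gamma\in J),\qquad |R_\gamma|\le\eps\quad(\gamma\notin J).
\]
The value $\lambda_k$ of the relaxation is the supremum of $\lambda$ over $0$-feasible pairs.

An instance is \emph{normalized} if $\|g_i\|_1\le1$ for all $i$ and some $0$-feasible pair has $\tr G\le1$. Then $(\bar\lambda,\bar G)$ denotes such a pair with $\bar\lambda$ maximal. An \emph{$\eps$-solution} is an $\eps$-feasible pair with $\tr G\le1$ and $\lambda\ge\bar\lambda$.
\end{definition}

Up to a factor two in $\eps$, an $\eps$-solution is what Algorithms 3--5 of \cite{SM} return. Our algorithms compute one for any normalized instance. The next two assumptions are those of \cite{SM}, and serve to turn an $\eps$-solution into an estimate of $\lambda_k$.

\begin{assumption}[Scaling; Assumptions 1--3 of \cite{SM}]\label{as:scale}
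We have $\|g_i\|_1\le1$ for all $i$. There are real numbers $\underline\lambda\le\lambda_k$ and $\nu>0$ and a positive measure $\mu$ on $S(g)$ such that
\[
\int(f-\underline\lambda)\,d\mu\le\nu,\qquad
\int g_iq^2\,d\mu\ge\nu\|q\|_2^2\quad(0\le i\le m,\ \deg q\le k-d_i).
\]
\end{assumption}

For $y=(y_\gamma)_{\gamma\in\N^n_{2k}}$ write $L_y(p)=\sum_\gamma y_\gamma p_\gamma$. The feasible set $Y$ of the moment relaxation consists of the $y$ with $y_0=1$, $y_\gamma\ge0$ for $\gamma\in J$, and $L_y(g_iq^2)\ge0$ whenever $0\le i\le m$ and $\deg q\le k-d_i$.

\begin{assumption}[Small moments]\label{as:mom}
For some $r\in(0,1)$, one of the following holds.
\begin{enumerate}[(i)]
\item $\lambda_k=f^\star$, and some minimizer $x^\star$ has $\|x^\star\|_1\le r$.
\item With $\sigma=x_1+\dots+x_n$, the constraints include positive multiples of $r-\sigma$ and $r^2-\sigma^2$. Either $J=\N^n_{2k}$, or the constraints include all nonconstant squarefree monomials of degree at most $2k$. Finally, strong duality holds: $\lambda_k=\inf_{y\in Y}L_y(f)$.
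\end{enumerate}
\end{assumption}

\subsection{Input model}

As in \cite[Section 2.3]{SM}, the input is given by coefficient oracles, which a quantum algorithm may call in superposition. A query returns $f_\gamma$ given $\gamma$, or $g_{i,\gamma}$ and $d_i$ given $(i,\gamma)$. We use no block encodings. An exponent is stored as a sorted list of at most $2k$ variable indices.

We let $N_g$ be the length of an indexed list, available for each $i$, that contains the exponents of $g_i$. The list of all exponents of degree at most $\max_i\deg g_i$ always works, so $N_g\le(n+1)^{2k}$. For sparsely stored constraints, $N_g$ is the largest number of terms. For $m=0$ we take $N_g=1$.

Numbers have polylogarithmically many bits, and algorithms succeed with probability at least $2/3$. Time counts queries, gates and classical operations. As in \cite{vAG}, a classical memory of size polynomial in $1/\eps$ and $\log n$ may be read in superposition. Replacing it by a circuit costs a factor polynomial in $1/\eps$ and $\log n$ in time, and no queries. The notation $\tO$ hides polylogarithmic factors. The order $k$ is fixed unless a factor $2^{O(k)}$ is displayed.

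\subsection{Our contribution}

Under Assumptions~\ref{as:scale} and~\ref{as:mom}, every $\eps$-solution has $0\le\lambda-\lambda_k\le\eps/(1-r)$ (Lemma~\ref{lem:acc}). This is at least as accurate as the guarantee in Theorems 1, 2, 4, 5 and 6 of \cite{SM}. We compute $\eps$-solutions at the following costs.

\begin{itemize}
\item \textbf{Case 1: Unconstrained polynomial optimization} (Theorem~\ref{thm:unc}). The quantum time is
\[
\tO\big(n^{k/2}\eps^{-1}+\min\{n,\eps^{-1}\}^k\eps^{-1}+\eps^{-4.5}\big).
\]
If only the value is wanted, the first term improves to $n^{k/2}\eps^{-1/2}$, with an additive term polynomial in $1/\eps$ (Corollary~\ref{cor:value}).

\item \textbf{Case 2: Inequality-constrained polynomial optimization, including the simplex} (Theorem~\ref{thm:con}). The quantum time is $2^{O(k)}\tO(T_f+T_g)$, where
\begin{equation}\label{eq:TfTg}
\begin{aligned}
T_f&=\min\{n^{D/2}\eps^{-1},\ n^{D/2}\eps^{-1/2}+n^{k/2}\eps^{-3/2}\},\\
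T_g&=\sqrt{N_g}\,\eps^{-2.5}+\sqrt{m+1}\,\eps^{-4.5}.
\end{aligned}
\end{equation}
\end{itemize}
Table~\ref{tab} adds the classical versions and the lower bounds of Theorem~\ref{thm:low}.

\begin{table}[ht]
\footnotesize\centering
\caption{Cost of an $\eps$-solution for $n\ge\eps^{-2}$, up to logarithmic factors. Here $N=\sum_{i=0}^m\binom{n+k-d_i}{n}$. Earlier quantum bounds are from \cite{SM}, and earlier classical bounds follow from \cite{BDGV}. The constrained lower bounds assume $m\ge n$ and $D\ge2$.}\label{tab}
\medskip
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|l|l|}
\hline
Problem & Earlier time & Time in this paper & Query lower bound\\ \hline
$m=0$, quantum & $n^k\eps^{-4}+n^{k/2}\eps^{-5}$ & $n^{k/2}\eps^{-1}+\eps^{-4.5}$ & $n^{k/2}\eps^{-1}$\\
$m=0$, classical & $n^{2k}\eps^{-2}+n^k\eps^{-4.5}$ & $n^k+\eps^{-4.5}$ & $n^k$\\ \hline
$m>0$, quantum, $D>k$ & $n^k\eps^{-4}+\sqrt N\eps^{-5}$ & $n^{D/2}\eps^{-1/2}+T_g$ & $n^{D/2}\eps^{-1/2}+\sqrt m$\\
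$m>0$, quantum, $D\le k$ & $n^k\eps^{-4}+\sqrt N\eps^{-5}$ & $n^{D/2}\eps^{-1}+T_g$ & $n^{D/2}+\sqrt m$\\
$m>0$, classical & $n^{2k}\eps^{-2}+N\eps^{-4.5}$ & $n^D+N_g\eps^{-2}+m\eps^{-4.5}$ & $n^D+m$\\ \hline
\end{tabular}
\end{table}

\subsection{Comparison with other methods}

The sparsity factor $s_g$ of \cite{SM} is omitted from the table. It is at most $4^k$, because the matrix attached to $x^\gamma$ has nonzero columns only at divisors of $x^\gamma$. Since $N_g=O(n^{2k})$ and $m+1\le N$, our quantum bounds never exceed those of \cite{SM}, up to logarithmic factors.

The super-quadratic speed-up reported in \cite{SM} was measured against the classical solvers known then, and \cite{BDGV} reduces that gap to a quadratic one. In Case 1 we take a further square root of both the quantum and the classical dependence on $n$. Our lower bounds then show that the quadratic gap is the true one for these relaxations. Interior-point methods \cite{JKLPS} read the whole input, and remain preferable when $\eps$ is very small.

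Our methods draw on several known ideas.
\begin{itemize}
\item Algorithm~\ref{alg:upd} is a form of Blackwell's approachability method \cite{Bla}. It uses the rank-one steps of Hazan \cite{Haz} and the soft thresholding of Langford, Li and Zhang \cite{LLZ}. Conditional gradient methods were applied to constant-trace moment relaxations in \cite{MLMW}, and combined with quantum minimum finding in \cite{CdW}. A different dimension reduction for trace-bounded SDPs, by sketching, is given in \cite{BF}.
\item Lemma~\ref{lem:vertex} is a quantitative form of Reznick's argument that the Newton polytope of $\sum_jq_j^2$ contains twice that of each $q_j$ \cite{Rez}. For $k=1$, our selection of variables amounts to the diagonal thresholding used in sparse principal component analysis \cite{JL}. For $k\ge2$ the diagonal of the Gram matrix cannot be read from $f$, and this is the difficulty that Section~\ref{sec:unc} resolves.
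\end{itemize}

\section{Preliminaries}\label{sec:pre}

\subsection{Notation and standard subroutines}

We write $\|y\|_0$ for the number of nonzero entries of $y$. Inequalities between vectors are entrywise, and $0^0=1$. An exponent $\gamma\in\N^n_{2k}$ is an ordered sum of two exponents in at most $4^k$ ways, and of three exponents in at most
\[
\kappa:=9^k
\]
ways. We use the following known results.

\begin{lemma}[Quantum search \cite{BBHT,DH}]\label{lem:search}
Suppose an unknown number $t$ of $X$ indexed items are marked. With $\tO(\sqrt{X/(t+1)})$ tests one can find a marked item or report that there is none. By repetition, $\tO(\sqrt{X(t+1)})$ tests suffice to list all marked items. A minimizer of a function on the items can be found with $\tO(\sqrt X)$ evaluations. The overhead in time is polylogarithmic, and the failure probability is any prescribed inverse polynomial.
\end{lemma}

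\begin{lemma}[Lanczos method \cite{KW}, {\cite[Theorem 18]{MMS}}]\label{lem:lanczos}
Let $A$ be a symmetric matrix of norm at most one and size at most $s$, with nonzero entries among $s$ known positions. From a random starting vector, $\tO(\eta^{-1/2})$ Lanczos steps give, with probability at least $1/2$, a unit vector $q$ with $q^\top Aq\le\lambda_{\min}(A)+\eta$. Logarithmically many bits of precision suffice, so the computation is a circuit of size $\tO(s\eta^{-1/2}+\eta^{-2})$.
\end{lemma}

The cited results concern the top eigenvector, and are applied here to $2I-A$. We amplify all subroutines so that they succeed together with probability at least $2/3$, and we argue on that event. The classical algorithms replace Lemma~\ref{lem:search} by exhaustive search.

\subsection{Accuracy of approximate solutions}

The next lemma restates the accuracy analysis of \cite{SM} in our notation.

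\begin{lemma}[Accuracy]\label{lem:acc}
\begin{enumerate}[(i)]
\item If $(\lambda,G)$ is $\eps$-feasible and $y\in Y$, then $\lambda\le L_y(f)+\eps\|y\|_1$.
\item Under Assumption~\ref{as:scale}, the instance is normalized and $\bar\lambda=\lambda_k$.
\item Under Assumptions~\ref{as:scale} and~\ref{as:mom}, every $\eps$-solution has $0\le\lambda-\lambda_k\le\eps/(1-r)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $\lambda\le\lambda+L_y(\A(G))=L_y(f)+L_y(R)$ and $L_y(R)\le\eps\|y\|_1$.

(ii) The residual of a $0$-feasible pair is nonpositive on $S(g)$. Hence
\[
\nu\tr G\le\int\A(G)\,d\mu\le\int(f-\lambda)\,d\mu.
\]
So a maximizing sequence is bounded and $\lambda_k$ is attained. At $\lambda=\lambda_k$ the right side is at most $\nu$.

(iii) In case (i) of Assumption~\ref{as:mom}, apply part (i) to $y=v_{2k}(x^\star)$, which has $\|y\|_1\le\sum_{t\ge0}r^t$. In case (ii), every $y\in Y$ is nonnegative, by the choice of $J$ or because each monomial is a square times a squarefree monomial. Also $L_y(\sigma^{2l+j})\le r^jL_y(\sigma^{2l})$ for $l<k$ and $j=1,2$. Therefore $\sum_{|\gamma|=t}y_\gamma\le L_y(\sigma^t)\le r^t$ for $t\le2k$. Apply part (i) and take the infimum over $Y$.
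\end{proof}

\subsection{Thresholded updates}

From now on the instance is normalized. For $\deg q\le k-d_i$ and $\eta>0$, define the truncated product
\[
[g_iq^2]_\eta=\sum_{(\zeta,\alpha,\beta):\ |g_{i,\zeta}q_\alpha q_\beta|>\eta}g_{i,\zeta}q_\alpha q_\beta\,x^{\zeta+\alpha+\beta}.
\]

\begin{lemma}\label{lem:prod}
If $\|q\|_2\le1$, this sum has at most $\eta^{-2}$ terms, and
\[
\|[g_iq^2]_\eta\|_2^2\le\kappa,\qquad\|g_iq^2-[g_iq^2]_\eta\|_\infty\le\kappa\eta.
\]
If $G\succeq0$ and $\tr G\le1$, then $\|\A(G)\|_2^2\le\kappa$.
\end{lemma}

\begin{proof}
The squares of all the products $g_{i,\zeta}q_\alpha q_\beta$ sum to $\|g_i\|_2^2\|q\|_2^4\le1$. At most $\kappa$ products contribute to any one monomial. These two facts and the Cauchy--Schwarz inequality give the first three claims, and also $\|g_iq^2\|_2^2\le\kappa$. By the spectral theorem, $\A(G)$ is a convex combination of polynomials $g_iq^2$ with $\|q\|_2\le1$.
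\end{proof}

The following algorithm looks for $G$ with $\A(G)$ near a box $\mathcal B=\prod_{\gamma\in\N^n_{2k}}I_\gamma$, where each $I_\gamma$ is a closed, possibly unbounded interval. Let $\Pi$ be the coordinatewise projection onto $\mathcal B$.

\begin{algorithm}[Thresholded updates]\label{alg:upd}\
\begin{itemize}
\item Input: $\theta\in(0,1)$, a procedure returning $I_\gamma$ in time $2^{O(k)}\tO(1)$, and a list of $O(\kappa\theta^{-2})$ exponents outside which $0\in I_\gamma$.
\item Output: a matrix $G$, or ``reject''.
\end{itemize}
\begin{enumerate}
\item Set $T=\lceil4\kappa\theta^{-2}\rceil$, $\eta=\theta/(2\kappa)$ and $y^{(0)}=0$.
\item For $t=0,\dots,T-1$, writing $y=y^{(t)}$:
\begin{enumerate}
\item Find $i_t\in\{0,\dots,m\}$ and $q_t$ with $\deg q_t\le k-d_{i_t}$ and $\|q_t\|_2\le1$ such that
\[
L_y(g_{i_t}q_t^2)\le\min_{G'\succeq0,\ \tr G'\le1}L_y(\A(G'))+\tfrac\theta2\|y\|_1.
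\]
\item Set $P_t=[g_{i_t}q_t^2]_\eta$ and $y^{(t+1)}=y+P_t-\Pi(y+P_t)$.
\item Reject if $\sum_{l\le t+1}\|y^{(l)}\|_0>T^2$.
\end{enumerate}
\item Reject if $\|y^{(T)}\|_\infty>\theta T$. Otherwise return $G$ with blocks $G_i=\frac1T\sum_{t:\,i_t=i}q_tq_t^\top$, stored as the list of pairs $(i_t,q_t)$.
\end{enumerate}
\end{algorithm}

\begin{lemma}[Correctness]\label{lem:upd}
\begin{enumerate}[(i)]
\item A returned matrix satisfies $G\succeq0$ and $\tr G\le1$, and $\A(G)$ is within $\ell_\infty$-distance $3\theta/2$ of $\mathcal B$.
\item Let $p=\A(\bar G)$. If $[p_\gamma-\theta,p_\gamma+\theta]\subset I_\gamma$ for all $\gamma$, the algorithm does not reject.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The first two properties hold by construction. Summing the updates gives
\[
\frac1T\sum_tP_t=\frac1T\sum_t\Pi(y^{(t)}+P_t)+\frac{y^{(T)}}T.
\]
The first term on the right lies in $\mathcal B$, and the second has $\ell_\infty$-norm at most $\theta$. By Lemma~\ref{lem:prod}, the left side is within $\kappa\eta=\theta/2$ of $\A(G)$.

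(ii) Put $\Psi_t=\|y^{(t)}\|_2^2+2\theta\|y^{(t)}\|_1$ and $z=y^{(t)}+P_t$. If $y^{(t+1)}_\gamma\ne0$, then $z_\gamma$ lies outside $I_\gamma$, at distance $|y^{(t+1)}_\gamma|$ from it. Hence $|z_\gamma-p_\gamma|\ge|y^{(t+1)}_\gamma|+\theta$. Squaring and summing over these $\gamma$,
\[
\Psi_{t+1}+\theta^2\|y^{(t+1)}\|_0\le\|z-p\|_2^2=\|y^{(t)}\|_2^2+2L_{y^{(t)}}(P_t-p)+\|P_t-p\|_2^2.
\]
Step 2(a) and Lemma~\ref{lem:prod} give $L_{y^{(t)}}(P_t-p)\le\theta\|y^{(t)}\|_1$ and $\|P_t-p\|_2^2\le4\kappa$. So the right side is at most $\Psi_t+4\kappa$. For each $t\le T$ we obtain
\[
\Psi_t+\theta^2\sum_{l\le t}\|y^{(l)}\|_0\le4\kappa T\le\theta^2T^2.
\]
This rules out both rejections.
\end{proof}

\begin{lemma}[Complexity]\label{lem:cost}
Algorithm~\ref{alg:upd} can be run
\begin{itemize}
\item in quantum time $2^{O(k)}\tO(\sqrt{N_g}\,\theta^{-2.5}+\sqrt{m+1}\,\theta^{-4.5})$;
\item in classical time $2^{O(k)}\tO(N_g\theta^{-2}+(m+1)\theta^{-4.5})$.
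\end{itemize}
\end{lemma}

\begin{proof}
All vectors are stored sparsely, and we omit factors $2^{O(k)}$.

\emph{Step 2(a).} If $y=0$, take $i_t=0$ and $q_t=0$. Otherwise write $L_y(g_iq^2)=q^\top A_iq$, where
\[
(A_i)_{\alpha\beta}=\sum_\zeta g_{i,\zeta}\,y_{\zeta+\alpha+\beta}\qquad(\alpha,\beta\in\N^n_{k-d_i}).
\]
Extend $A_i$ by zeros to $\N^n_k\times\N^n_k$. The minimum in Step 2(a) equals $\min\{0,\min_i\lambda_{\min}(A_i)\}$, which is unaffected by adding or deleting zero rows and columns.

At most $\kappa\|y\|_0$ triples $(\zeta,\alpha,\beta)$ have their sum in $\supp y$, and these triples do not depend on $i$. So all the $A_i$ are supported on one known set of at most $\kappa\|y\|_0$ positions. We keep only the rows and columns that meet this set. Each $A_i$ is computed with at most $\kappa\|y\|_0$ queries, and has norm at most $\kappa\|y\|_1$.

Draw logarithmically many starting vectors, common to all $i$. Apply Lemma~\ref{lem:lanczos} to $A_i/(\kappa\|y\|_1)$ with each of them, and keep the smallest Rayleigh quotient of $A_i$. With high probability, for all $i$ at once, this quotient is within $\kappa\eta\|y\|_1=\frac\theta2\|y\|_1$ of $\lambda_{\min}(A_i)$. Once the starting vectors are fixed it is a deterministic function of $i$, which we minimize by Lemma~\ref{lem:search}.

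Let $i_t$ be the minimizer. If its quotient is nonnegative, take $q_t=0$. Otherwise take the corresponding vector and delete its entries of degree above $k-d_{i_t}$, which does not change the quadratic form. The step takes time
\[
\tO\big(\sqrt{m+1}\,(\|y\|_0\,\theta^{-1/2}+\theta^{-2})\big).
\]

\emph{Step 2(b).} Only exponents $\zeta$ with $|g_{i_t,\zeta}|>\eta$ contribute to $P_t$. There are at most $1/\eta$ of them, and we list them in time $\tO(\sqrt{N_g/\theta})$. Sort the entries of $q_t$ by decreasing modulus. For each listed $\zeta$, run through $\alpha$ and $\beta$ in that order, leaving each loop as soon as the products are at most $\eta$. By Lemma~\ref{lem:prod} this produces $P_t$ in time $\tO(\|y\|_0+\theta^{-2})$. The update has the same cost, since $y^{(t+1)}$ vanishes outside $\supp y$, $\supp P_t$ and the input list.

Finally, $T=O(\theta^{-2})$, and Step 2(c) ensures that the processed iterates have total support size at most $T^2=O(\theta^{-4})$. Summing over $t$ gives the quantum bound. Exhaustive search gives the classical one.
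\end{proof}

\subsection{Binary search using thresholded updates}

Set $\theta=\eps/5$. The set of \emph{heavy} exponents is
\[
\Gamma=\{\gamma\ne0:f_\gamma<-\theta\}\cup\{\gamma\notin J:f_\gamma>\theta\}.
\]
Since $(\bar\lambda,\bar G)$ is $0$-feasible, and by Lemma~\ref{lem:prod},
\begin{equation}\label{eq:heavy}
|\A(\bar G)_\gamma|>\theta\quad(\gamma\in\Gamma),\qquad|\Gamma|\le\kappa\theta^{-2}.
\end{equation}
Let $\tilde f$ be obtained from $f$ by deleting the terms outside $J\cup\Gamma$, so that $\|f-\tilde f\|_\infty\le\theta$. For $\lambda\in\R$ put $b=\tilde f-\lambda$. Define the box $\mathcal B(\lambda)$ by
\[
I_\gamma=(-\infty,b_\gamma+2\theta]\quad(\gamma\in J),\qquad I_\gamma=[b_\gamma-2\theta,b_\gamma+2\theta]\quad(\gamma\notin J).
\]
Then $0\in I_\gamma$ outside $\Gamma\cup\{0\}$, so this box is a valid input for Algorithm~\ref{alg:upd}.

\begin{algorithm}[Binary search]\label{alg:bin}\
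\begin{itemize}
\item Input: $\eps$, and the set $\Gamma$ with its coefficients.
\item Output: a pair $(\lambda,G)$.
\end{itemize}
\begin{enumerate}
\item Set $\lambda_\pm=f_0\pm1$. Obtain $G$ by running Algorithm~\ref{alg:upd} on $\mathcal B(\lambda_-)$.
\item While $\lambda_+-\lambda_->\theta/2$, run Algorithm~\ref{alg:upd} on $\mathcal B(\lambda)$ for the midpoint $\lambda$. If it rejects, set $\lambda_+=\lambda$. Otherwise set $\lambda_-=\lambda$ and replace $G$ by its output.
\item Return $(\lambda_+,G)$.
\end{enumerate}
\end{algorithm}

\begin{lemma}\label{lem:bin}
Algorithm~\ref{alg:bin} returns an $\eps$-solution within the time bounds of Lemma~\ref{lem:cost}. If $J=\{0\}$, its only query to $f$ is $f_0$.
\end{lemma}

\begin{proof}
By maximality, $\bar\lambda=f_0-\A(\bar G)_0$. Also $|\A(\bar G)_0|\le\sum_i|g_{i,0}|(\bar G_i)_{00}\le1$. So $\bar\lambda$ lies in the initial interval.

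Let $\lambda\le\bar\lambda$ and $p=\A(\bar G)$. Then $p_\gamma\le b_\gamma$ on $J$ and $|p_\gamma-b_\gamma|\le\theta$ outside $J$. By Lemma~\ref{lem:upd}(ii), the box $\mathcal B(\lambda)$ is not rejected. Thus Step 1 succeeds, and $\lambda_+\ge\bar\lambda$ throughout.

By Lemma~\ref{lem:upd}(i), the pair $(\lambda_-,G)$ is $(\frac32+2+1)\theta$-feasible. Passing to $\lambda_+$ raises $R_0$ by at most $\theta/2$, so the output is $5\theta$-feasible. There are $O(\log(1/\theta))$ calls to Algorithm~\ref{alg:upd}. Computing $I_\gamma$ needs a new query only when $\gamma\in J$.
\end{proof}

\section{Quantum algorithms for sum-of-squares relaxations}\label{sec:main}

By Lemma~\ref{lem:bin}, it remains to find the heavy exponents.

\subsection{Unconstrained polynomial optimization}\label{sec:unc}

Here $m=0$ and $J=\{0\}$, so $f-\bar\lambda=v_k^\top\bar Gv_k$. Let $H\succeq0$ be obtained from $\bar G$ by raising its $(0,0)$ entry to $1$. In this subsection we put
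\[
p=f-f_0+1=v_k^\top Hv_k,\qquad h_\alpha=H_{\alpha\alpha}.
\]
Then $h_0=1$, $\sum_{\alpha\ne0}h_\alpha\le1$ and $|H_{\alpha\beta}|\le\sqrt{h_\alpha h_\beta}$.

We can query $p$ but not $h$, and $p_{2\alpha}$ can be much smaller or much larger than $h_\alpha$. For example, $(1-x^2/2)^2+x^2$ has no term in $x^2$, whereas $(1+x^2)^2$ has one although $x$ does not occur in the square. We therefore single out exponents for which $p_{2\alpha}$ is informative.

Let $K=3^{k+1}$. For $z\in(0,\infty)^n$ and $V\subset\{1,\dots,n\}$, put
\[
\omega_\alpha(z)=K^{\|\alpha\|_2^2}z^\alpha,\qquad\N^V_k=\{\alpha\in\N^n_k:\supp\alpha\subset V\}.
\]

\begin{definition}
An exponent $\alpha\in\N^n_k$ is \emph{exposed} if, for some $z$, it maximizes $\omega_\beta(z)|p_{2\beta}|$ over $\beta\in\N_k^{\supp\alpha}$.
\end{definition}

If $p_{2\alpha}\ne0$, this can be tested with $O(1)$ queries and arithmetic operations. Indeed, put $c_\beta=K^{\|\beta\|_2^2}|p_{2\beta}|$. We must decide whether the inequalities
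\[
\langle\beta-\alpha,\log z\rangle\le\log(c_\alpha/c_\beta)\qquad(\beta\in\N_k^{\supp\alpha},\ c_\beta\ne0)
\]
have a solution. This is a linear system of bounded size with bounded integer coefficients. Fourier--Motzkin elimination reduces it to $O(1)$ comparisons between products of boundedly many $c_\beta$.

\begin{lemma}\label{lem:vertex}
Fix $z$ and $V$, and let $\alpha$ maximize $\omega_\alpha|p_{2\alpha}|$ over $\N^V_k$. Then
\[
|p_{2\alpha}|\le2h_\alpha\qquad\text{and}\qquad\omega_\beta h_\beta\le\tfrac32\,\omega_\alpha|p_{2\alpha}|\quad(\beta\in\N^V_k).
\]
In particular, $|p_{2\alpha}|\le2h_\alpha$ for every exposed $\alpha$.
\end{lemma}

\begin{proof}
Let $\Lambda=\max_{\beta\in\N^V_k}\omega_\beta h_\beta$. For $\rho\in\N^V_k$, the difference $p_{2\rho}-h_\rho$ is the sum of $H_{\beta\beta'}$ over the ordered pairs $\beta\ne\beta'$ with $\beta+\beta'=2\rho$. There are at most $\prod_j(2\rho_j+1)\le3^k$ such pairs, and their members lie in $\N^V_k$. For each pair,
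\[
\|\beta\|_2^2+\|\beta'\|_2^2=2\|\rho\|_2^2+2\|\beta-\rho\|_2^2\ge2\|\rho\|_2^2+2.
\]
Hence $\sqrt{\omega_\beta\omega_{\beta'}}\ge K\omega_\rho$, and so $\omega_\rho|H_{\beta\beta'}|\le\Lambda/K$. Summing over the pairs,
\begin{equation}\label{eq:third}
\omega_\rho|p_{2\rho}-h_\rho|\le\Lambda/3\qquad(\rho\in\N^V_k).
\end{equation}
Applying \eqref{eq:third} to a $\rho$ that attains $\Lambda$ gives $\omega_\alpha|p_{2\alpha}|\ge\omega_\rho|p_{2\rho}|\ge2\Lambda/3$. This is the second claim. Applying it to $\rho=\alpha$ then gives
\[
\omega_\alpha h_\alpha\ge\omega_\alpha|p_{2\alpha}|-\Lambda/3\ge\tfrac12\omega_\alpha|p_{2\alpha}|.\qedhere
\]
\end{proof}

For $\delta\in(0,1)$ define a set of exponents and a weight for each variable:
\begin{equation}\label{eq:E}
\begin{aligned}
E&=\{\alpha\in\N^n_k\setminus\{0\}:\alpha\text{ is exposed and }|p_{2\alpha}|>\delta^{2\|\alpha\|_\infty}\},\\
w_j&=\max\{|p_{2\alpha}|/2:\alpha\in E,\ \alpha_j>0\},
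\end{aligned}
\end{equation}
with $\max\emptyset=0$. Lemma~\ref{lem:vertex} gives
\begin{equation}\label{eq:mass}
\sum_{\alpha\in E}|p_{2\alpha}|\le2,\qquad w_j\le1,\qquad\sum_jw_j\le k.
\end{equation}
The threshold in \eqref{eq:E} is lower for exponents that repeat a variable. We can afford this because there are fewer such exponents to search.

\begin{lemma}\label{lem:listE}
The set $E$ and the sorted list of nonzero weights can be computed in quantum time $\tO(n^{k/2}\delta^{-1}+\delta^{-k-1})$ and in classical time $\tO(n^k)$.
\end{lemma}

\begin{proof}
Fix $a\in\{1,\dots,k\}$. A monomial $x^\alpha$ with $\|\alpha\|_\infty=a$ has the form $x_j^ax^\beta$ with $|\beta|\le k-a$. So these exponents can be indexed by a set of size $O(n^{k-a+1})$. By \eqref{eq:mass}, at most $2\delta^{-2a}$ of them lie in $E$. Up to logarithmic factors, Lemma~\ref{lem:search} lists those in time
\[
n^{(k-a+1)/2}\delta^{-a}=\delta^{-1}(\sqrt n)^{k-(a-1)}(\delta^{-1})^{a-1}\le\delta^{-1}\max\{\sqrt n,\delta^{-1}\}^k.
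\]
Computing and sorting the nonzero weights takes time $\tO(|E|)$, which is within the cost of listing. Classically we test every $\alpha\in\N^n_k$.
\end{proof}

The next lemma is the key step. It shows that the weights control all coefficients of $p$.

\begin{lemma}\label{lem:weights}
Let $C=3K^{k^2}$. If $\gamma\in\N^n_{2k}$ and $w^\gamma<\delta^{2k}$, then $|p_\gamma|\le4^kC\delta$. If moreover $|\gamma|\le k$, then $h_\gamma\le C\delta^2$.
\end{lemma}

\begin{proof}
Put $u_j=w_j^{1/(2k)}\in[0,1]$, so that $u^\gamma<\delta<1$. By continuity, the open segment from $u$ to $(1,\dots,1)$ contains a point $s$ with $s^\gamma=\delta$. It satisfies $s\ge u$ and $s\in(0,1]^n$. Take $z_j=s_j^{-2}$ and $V=\supp\gamma$, and let $\alpha$ be a maximizer as in Lemma~\ref{lem:vertex}. It is exposed, because $\supp\alpha\subset V$.

We claim that $|p_{2\alpha}|\le2s^{2\alpha}$. There are three cases.
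\begin{itemize}
\item If $\alpha=0$, the claim holds because $p_0=1$.
\item If $\alpha\in E$, then $s_j^{2k}\ge w_j\ge|p_{2\alpha}|/2$ for all $j\in\supp\alpha$. Since $|p_{2\alpha}|/2\le1$ and $|\alpha|\le k$,
\[
s^{2\alpha}\ge(|p_{2\alpha}|/2)^{|\alpha|/k}\ge|p_{2\alpha}|/2.
\]
\item Otherwise $|p_{2\alpha}|\le\delta^{2a}$ with $a=\|\alpha\|_\infty$. As $\supp\alpha\subset\supp\gamma$, we have $\alpha\le a\gamma$. Hence $\delta^{2a}=s^{2a\gamma}\le s^{2\alpha}$.
\end{itemize}
The claim gives $\omega_\alpha|p_{2\alpha}|\le2K^{k^2}$. By Lemma~\ref{lem:vertex}, $h_\beta\le Cs^{2\beta}$ for all $\beta\in\N^V_k$. Taking $\beta=\gamma$ proves the second assertion. For the first,
\[
|p_\gamma|\le\sum_{\beta+\beta'=\gamma}\sqrt{h_\beta h_{\beta'}}\le4^kCs^\gamma=4^kC\delta.\qedhere
\]
\end{proof}

\begin{algorithm}[Unconstrained polynomial optimization]\label{alg:unc}\
\begin{itemize}
\item Input: $\eps$ and the oracle for $f$.
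\item Output: a pair $(\lambda,G)$.
\end{itemize}
\begin{enumerate}
\item If $n\le1/\eps$, list $\Gamma$ by searching $\N^n_{2k}$, and go to Step 4.
\item Set $\delta=\theta/(4^kC)$ and compute the weights \eqref{eq:E}. Let $j_1,j_2,\dots$ be the variables of nonzero weight, in order of decreasing weight.
\item List the heavy exponents among the monomials $x_{j_{l_1}}\cdots x_{j_{l_t}}$ with $1\le t\le2k$ and $l_1\cdots l_t\le Z:=(k/\delta)^{2k}$.
\item Run Algorithm~\ref{alg:bin}.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:unc}
Let the instance be normalized, with $m=0$ and $J=\{0\}$. Algorithm~\ref{alg:unc} returns an $\eps$-solution with $\tO(Q)$ queries and in time $\tO(Q+\eps^{-4.5})$, where
\[
Q=\begin{cases}\big(n^{k/2}+\min\{n,\eps^{-1}\}^k\big)\eps^{-1}&\text{on a quantum computer,}\\[2pt]
n^k+\min\{n,\eps^{-1}\}^{2k}&\text{on a classical computer.}\end{cases}
\]
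Under Assumptions~\ref{as:scale} and~\ref{as:mom}(i), the output satisfies $0\le\lambda-f^\star\le\eps/(1-r)$.
\end{theorem}

\begin{proof}
If $n\le1/\eps$, then by \eqref{eq:heavy} Step 1 takes quantum time $\tO(n^k/\eps)$ or classical time $\tO(n^{2k})$.

Suppose $n>1/\eps$. Lemma~\ref{lem:listE} bounds the cost of Step 2. Let $\gamma\in\Gamma$. Then $|p_\gamma|>\theta=4^kC\delta$, so $w^\gamma\ge\delta^{2k}$ by Lemma~\ref{lem:weights}. In particular all variables of $x^\gamma$ have nonzero weight, and we may write $x^\gamma=x_{j_{l_1}}\cdots x_{j_{l_t}}$. By \eqref{eq:mass}, $w_{j_l}\le k/l$. Hence $l_1\cdots l_t\le k^t\delta^{-2k}\le Z$, and Step 3 finds all of $\Gamma$.

The tuples in Step 3 are covered by the boxes $\prod_{i\le t}[2^{b_i},2^{b_i+1})$ with $b_i\in\N$ and $\sum_ib_i\le\log_2Z$. There are $\tO(1)$ such boxes. Each has at most $Z$ integer points, and by \eqref{eq:heavy} only $O(\eps^{-2})$ of them represent heavy exponents. Searching the boxes in turn takes quantum time $\tO(\sqrt Z/\eps)=\tO(\eps^{-k-1})$, or classical time $\tO(Z)=\tO(\eps^{-2k})$.

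In both cases, Lemmas~\ref{lem:bin} and~\ref{lem:acc} complete the proof.
\end{proof}

If no Gram matrix is required, a coarser selection of variables suffices.

\begin{corollary}\label{cor:value}
Let $m=0$ and $J=\{0\}$, and suppose Assumptions~\ref{as:scale} and~\ref{as:mom}(i) hold. A number $\lambda$ with $0\le\lambda-f^\star\le\eps/(1-r)^2$ can be computed in quantum time
\[
\tO\big(n^{k/2}\eps^{-1/2}+\eps^{-\max\{4.5,\ 1+k^2/2\}}\big).
\]
\end{corollary}

\begin{proof}
Compute the weights for $\delta=\sqrt{\eps/C}$, and let $V=\{j:w_j>0\}$. By \eqref{eq:mass}, $|V|\le2k\delta^{-2k}=O(\eps^{-k})$. Let $f_V$ be $f$ with the other variables set to zero. A principal submatrix of $\bar G$ shows that $f_V$ is normalized, and that its value $\bar\lambda$ is at least $f^\star$. Apply Theorem~\ref{thm:unc} to $f_V$ and return the resulting $\lambda\ge f^\star$. That theorem and Lemma~\ref{lem:listE} give the time bound.

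Let $x'$ agree with $x^\star$ on $V$ and vanish elsewhere. The vector $\Delta=v_k(x^\star)-v_k(x')$ has $\|\Delta\|_1\le r/(1-r)$. It is supported on exponents $\beta$ with $w^\beta=0$, and these have $\bar G_{\beta\beta}=h_\beta\le\eps$ by Lemma~\ref{lem:weights}. Since $\bar G\succeq0$ and $v_k(x^\star)^\top\bar Gv_k(x^\star)=0$, we have $\bar Gv_k(x^\star)=0$. Therefore
\[
f(x')-f^\star=\Delta^\top\bar G\Delta\le\eps\|\Delta\|_1^2\le\frac{\eps r^2}{(1-r)^2}.
\]
Lemma~\ref{lem:acc}(i), applied to $f_V$ and the moment vector of $x'$, gives $\lambda\le f(x')+\eps/(1-r)$. Finally, $r^2+(1-r)\le1$.
\end{proof}

\subsection{Inequality-constrained polynomial optimization}

Now $m$ is arbitrary and both choices of $J$ are allowed. The constraints can cancel the even coefficients, so the previous argument no longer applies. Instead we show that a few divisors cover all heavy monomials. For $\gamma\in\N^n_{2k}$ let
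\[
F(\gamma)=\{\rho\in\N^n_k:\gamma-\rho\in\N^n_k\},\qquad\text{so that }|F(\gamma)|\le4^k.
\]

\begin{lemma}\label{lem:cover}
There are numbers $h_\rho\ge0$, for $\rho\in\N^n_k$, with sum at most one and with $\sum_{\rho\in F(\gamma)}h_\rho>\theta$ for every $\gamma\in\Gamma$.
\end{lemma}

\begin{proof}
For each $i$ and each $\zeta\in\N^n_{2d_i}$, fix a splitting $\zeta=\zeta'+\zeta''$ with $\zeta',\zeta''\in\N^n_{d_i}$. For each $\alpha\in\N^n_{k-d_i}$, place the mass $\frac12|g_{i,\zeta}|(\bar G_i)_{\alpha\alpha}$ at $\alpha+\zeta'$, and the same mass at $\alpha+\zeta''$. Let $h_\rho$ be the total mass at $\rho$. Then $\sum_\rho h_\rho=\sum_i\|g_i\|_1\tr\bar G_i\le1$. Since $\bar G\succeq0$,
\[
|\A(\bar G)_\gamma|\le\sum_i\ \sum_{\zeta+\alpha+\beta=\gamma}\tfrac12|g_{i,\zeta}|\big((\bar G_i)_{\alpha\alpha}+(\bar G_i)_{\beta\beta}\big).
\]
Each summand is a mass placed at $\alpha+\zeta'$ plus a mass placed at $\beta+\zeta''$, and both points lie in $F(\gamma)$. No mass is used twice, because $\alpha$ and $\beta$ determine each other given $\zeta$ and $\gamma$. Now apply \eqref{eq:heavy}.
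\end{proof}

\begin{algorithm}[Inequality-constrained polynomial optimization]\label{alg:con}\
\begin{itemize}
\item Input: $\eps$ and the oracles for $f,g_1,\dots,g_m$.
\item Output: a pair $(\lambda,G)$.
\end{itemize}
\begin{enumerate}
\item If the first term attains the minimum in \eqref{eq:TfTg}, list $\Gamma$ by searching $\N^n_D$, and go to Step 4.
\item Set $U=\emptyset$. While a search of $\N^n_D$ finds a heavy $\gamma$ with $F(\gamma)\cap U=\emptyset$, add $F(\gamma)$ to $U$.
\item List the pairs $(\rho,\beta)\in U\times\N^n_k$ for which $\rho+\beta$ is heavy, and collect these sums.
\item Run Algorithm~\ref{alg:bin}.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:con}
On a normalized instance, Algorithm~\ref{alg:con} returns an $\eps$-solution in quantum time $2^{O(k)}\tO(T_f+T_g)$, with $T_f$ and $T_g$ as in \eqref{eq:TfTg}. If $J=\{0\}$, it makes $2^{O(k)}\tO(T_f)$ queries to $f$. On a classical computer, an $\eps$-solution can be found in time
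\[
2^{O(k)}\tO\big(n^D+N_g\eps^{-2}+(m+1)\eps^{-4.5}\big).
\]
Under Assumptions~\ref{as:scale} and~\ref{as:mom}, the output satisfies $0\le\lambda-\lambda_k\le\eps/(1-r)$.
\end{theorem}

\begin{proof}
We omit factors $2^{O(k)}$. By \eqref{eq:heavy}, the search in Step 1 takes quantum time $\tO(n^{D/2}/\eps)$. The classical algorithm always uses this search, at cost $\tO(n^D)$.

Suppose Step 2 finds $\gamma_1,\dots,\gamma_t$, in that order. The sets $F(\gamma_l)$ are disjoint, so $t<1/\theta$ by Lemma~\ref{lem:cover}. Since $U$ only grows, all of $\gamma_l,\dots,\gamma_t$ are marked during the $l$-th search. Including the last, unsuccessful search, the step takes time
\[
\tO\Big(n^{D/2}+\sum_{l=1}^t\sqrt{\frac{n^D}{t-l+1}}\Big)=\tO(n^{D/2}\eps^{-1/2}).
\]
Afterwards $F(\gamma)$ meets $U$ for every $\gamma\in\Gamma$, so Step 3 finds all of $\Gamma$. We have $|U|\le4^k/\theta$, and at most $4^k|\Gamma|$ pairs are marked. Thus Step 3 takes time
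\[
\tO\big(\sqrt{n^k\eps^{-1}\cdot\eps^{-2}}\big)=\tO(n^{k/2}\eps^{-3/2}).
\]
Lemmas~\ref{lem:bin} and~\ref{lem:acc} complete the proof.
\end{proof}

\begin{remark}
If $f$ and all $g_i$ have degree at most $D$, then $N_g\le(n+1)^D$. At fixed accuracy the quantum time is then $2^{O(k)}\tO(n^{D/2}+\sqrt m)$. For fixed $D$, both algorithms remain polynomial up to order $k=O(\log n)$, where the SDP has superpolynomial size.
\end{remark}

\begin{remark}
We do not treat the portfolio problem of \cite[Theorem 7]{SM} separately. Under its hypotheses, with budget $\zeta$, the portfolio with all entries $\zeta/(3n)$ is feasible. The normalized optimum therefore lies in $[0,\zeta^2/(9n^2)]$. At fixed accuracy and for large $n$, it is known without any query.
\end{remark}

\subsection{Lower bounds}

The following bounds hold under the original hypotheses of \cite{SM}. An $\eps$-solution may be output in any classical encoding that determines it without further queries to $f$.

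\begin{theorem}\label{thm:low}
Fix $k\ge1$ and $2\le D\le2k$, and let $J=\{0\}$. There is $\eps_0>0$, depending only on $k$, such that the following statements hold for $n\ge2k+2$ and $\eps\le\eps_0$. They hold even if the instance is promised to satisfy Assumptions~\ref{as:scale} and~\ref{as:mom}(i) with $r=1/2$.
\begin{enumerate}[(i)]
\item For $m=0$, estimating $\lambda_k$ to within $\eps_0$ takes $\Omega(n^{k/2})$ quantum queries and $\Omega(n^k)$ classical queries.
\item For $m=0$, finding an $\eps$-solution takes $\Omega(\min\{n,\eps^{-1}\}^k)$ quantum queries and $\Omega(\min\{n,\eps^{-1}\}^{2k})$ classical queries. If $n\ge\eps^{-2}$, it takes $\Omega(n^{k/2}\eps^{-1})$ quantum queries.
\item Let $m\ge n$ and $\deg f\le D$, and let each constraint have two terms and degree at most two. Estimating $\lambda_k$ to within $\eps_0$ takes $\Omega(n^{D/2}+\sqrt m)$ quantum queries and $\Omega(n^D+m)$ classical queries.
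\item For the instances of (iii) and $n\ge\eps^{-1}$, finding an $\eps$-solution takes $\Omega(n^{D/2}\eps^{-1/2})$ quantum queries to $f$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app}. For $r=1/2$, an $\eps$-solution gives the estimate $\lambda-\eps$ of $\lambda_k$, with error at most $\eps$. So (i) and (iii) also apply to $\eps$-solutions. Combining Theorems~\ref{thm:unc}--\ref{thm:low} gives the following.

\begin{corollary}
In the setting of Theorem~\ref{thm:low}, the number of queries to $f$ needed for an $\eps$-solution is
\begin{itemize}
\item $\widetilde\Theta(n^{k/2}\eps^{-1})$ for quantum algorithms, if $m=0$ and $n\ge\eps^{-2}$;
\item $\widetilde\Theta(n^k+\min\{n,\eps^{-1}\}^{2k})$ for classical algorithms, if $m=0$;
\item $\widetilde\Theta(n^{D/2}\eps^{-1/2})$ for quantum algorithms, if $m\ge n$, $k<D\le2k$ and $n\ge\eps^{-2}$.
\end{itemize}
\end{corollary}

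\section{Conclusion}\label{sec:concl}

At fixed accuracy, a trace-bounded Lasserre relaxation has quantum complexity $\widetilde\Theta(n^{k/2})$ without constraints. With $m\ge n$ constraints and data of degree at most $D$, where $D\ge2$, it has quantum complexity $\widetilde\Theta(n^{D/2}+\sqrt m)$. The classical complexities are the squares of these.

As in \cite{SM}, the accuracy refers to the rescaled problem. If the original Gram matrix has trace $\tau$, an error $\eps$ in the original units requires accuracy $\eps/\tau$, and $\tau$ may grow with $n$. The constants in Theorem~\ref{thm:unc} also grow quickly with $k$.

Three questions remain open.
\begin{itemize}
\item Our lower bounds in $\eps$ concern algorithms that output a Gram matrix. For the value alone, only the dependence on $n$ and $m$ is shown to be optimal.
\item We do not claim that the powers of $\eps$ in $T_g$, or the additive term $\eps^{-4.5}$, are optimal.
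\item The hard instances fall under Assumption~\ref{as:mom}(i). Faster algorithms may exist when the only constraints are those of the simplex.
\end{itemize}

\appendix
\section{Proofs of the lower bounds}\label{app}

We use two known facts about an unknown subset $\mathcal S$ of a set $W$, accessed by membership queries.
\begin{itemize}
\item \emph{Search.} Deciding whether $|\mathcal S|=0$ or $|\mathcal S|=1$ takes $\Omega(\sqrt{|W|})$ quantum queries \cite{BBBV} and $\Omega(|W|)$ classical queries.
\item \emph{Counting.} For $1\le t\le|W|/2$, deciding whether $|\mathcal S|=t-1$ or $|\mathcal S|=t$ takes $\Omega(\sqrt{t|W|})$ quantum queries \cite{NW}.
\end{itemize}

\subsection{A well-conditioned measure}

Let $a=1/(6k)$. Take independent uniform random variables
\[
\tau\in[1/2,1],\qquad\xi_1,\dots,\xi_{n-1}\in[-a/4,a/4],\qquad\xi_n\in[a/2,3a/4].
\]
Let $\mu$ be the law of $\tau\xi$.

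\begin{lemma}\label{lem:measure}
There is $c_0\in(0,1]$, depending only on $k$, such that $\int q^2d\mu\ge c_0\|q\|_2^2$ whenever $\deg q\le k$.
\end{lemma}

\begin{proof}
Let $q^{(l)}$ be the homogeneous part of $q$ of degree $l$. The functions $1,\tau,\dots,\tau^k$ are linearly independent on $[1/2,1]$. So there is $c'>0$, depending only on $k$, with
\[
\mathbb E_\tau\,q(\tau\xi)^2\ge c'\sum_lq^{(l)}(\xi)^2.
\]
Let $\pi_\alpha$ be the product over $j$ of the monic orthogonal polynomials of degree $\alpha_j$ for $\xi_j$. The $\pi_\alpha$ are orthogonal, and $\pi_\alpha-x^\alpha$ has degree less than $|\alpha|$. For $|\alpha|\le k$, at most $k$ factors differ from $1$, so $\mathbb E\,\pi_\alpha(\xi)^2\ge c''$ for some $c''>0$ depending only on $k$. When $q^{(l)}$ is expanded in this basis, the coefficient of $\pi_\alpha$ with $|\alpha|=l$ is $q_\alpha$. Hence $\mathbb E\,q^{(l)}(\xi)^2\ge c''\|q^{(l)}\|_2^2$. Take $c_0=\min\{1,c'c''\}$.
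\end{proof}

Put $c=c_0a^2/256$ and $\eps_0=ca^{2k}/3$. By Lemma~\ref{lem:measure}, Assumption~\ref{as:scale} holds with $\nu=4c$ and $\underline\lambda=-c$ as soon as
\begin{equation}\label{eq:check}
\|g_i\|_1\le1,\qquad g_i\ge a^2/64\ \text{ on }\supp\mu,\qquad\lambda_k\ge-c,\qquad\int f\,d\mu\le3c.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:low}}

\begin{proof}
Let $W_l$ be the set of squarefree exponents of degree $l$ in $x_1,\dots,x_{n-1}$. For $1\le l\le2k$ we have $|W_l|=\Omega(n^l)$ and $|W_l|\ge n-1$. In each family below, a coefficient query can be answered with $O(1)$ membership queries to $\mathcal S$.

\smallskip
(i) For $\mathcal S\subset W_k$ with $|\mathcal S|\le1$, let
\[
f=c\sum_{\alpha\in\mathcal S}(x^{2\alpha}-2a^kx^\alpha).
\]
If $\mathcal S=\emptyset$, then $\lambda_k=f^\star=0$, attained at the origin. If $\mathcal S=\{\alpha\}$, then $f+ca^{2k}=c(x^\alpha-a^k)^2$. So $\lambda_k=f^\star=-3\eps_0$, attained at the point $a\alpha$ of $\ell_1$-norm $1/6$. Since $|f|\le3c$ on $[-1,1]^n$, conditions \eqref{eq:check} hold. An estimate to within $\eps_0$ solves the search problem on $W_k$.

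\smallskip
(ii) Let $t=\min\{n,\lfloor c/(3\eps)\rfloor\}$, which is at least $2k$. Let $W$ be the set of squarefree exponents of degree $2k$ in $x_1,\dots,x_t$. For $\mathcal S\subset W$ with $|\mathcal S|\le1$, let
\[
f=3\eps\Big(\sum_{j\le t}x_j^{2k}-\sum_{\gamma\in\mathcal S}x^\gamma\Big).
\]
Hurwitz \cite{Hur} proved that $\frac1{2k}\sum_{j=1}^{2k}x_j^{2k}-x_1\cdots x_{2k}$ is a sum of squares. So $f$ is a sum of squares, and $\lambda_k=f^\star=f(0)=0$. Also $|f|\le2c$ on $[-1,1]^n$, so \eqref{eq:check} holds. For $\gamma\in W$ the coefficient $f_\gamma$ is $0$ or $-3\eps$, and an $\eps$-solution gives it to within $\eps$. This solves the search problem on a set of size $\Omega(t^{2k})$.

Now let $n\ge\eps^{-2}$, and put $\rho=2\eps/c$ and $t=\lfloor\rho^{-2}\rfloor$. Then $1\le t\le n/4\le|W_k|/2$. For $\mathcal S\subset W_k$ with $|\mathcal S|\le t$, let
\[
f=c\Big(x_n+\rho\sum_{\alpha\in\mathcal S}x^\alpha\Big)^2.
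\]
Again $\lambda_k=f^\star=f(0)=0$. Every cross term is odd in some $x_j$ with $j<n$, and so integrates to zero. Hence $\int f\,d\mu\le c(1+\rho^2t)\le2c$, and \eqref{eq:check} holds. For $\alpha\in W_k$, the coefficient of $x_nx^\alpha$ is $4\eps$ if $\alpha\in\mathcal S$ and $0$ otherwise. An $\eps$-solution thus determines $\mathcal S$. The counting bound gives $\Omega(\sqrt{tn^k})=\Omega(n^{k/2}/\eps)$ queries.

\smallskip
(iii) Take the constraints
\[
g_j=\tfrac12(x_n^2-x_j^2)\quad(j<n),\qquad g_n=\tfrac12(a^2-x_n^2),
\]
repeating $g_n$ if $m>n$. They have $\ell_1$-norm at most one. On $\supp\mu$ they are at least $3a^2/128\ge a^2/64$. Let $\mathcal Q=\{\A(G):G\succeq0\}$.

We first show that
\[
\phi_\alpha:=\frac{x_n^2}{a^2}-\frac{x^{2\alpha}}{a^{2|\alpha|}}\in\mathcal Q\qquad(\alpha\in W_l,\ 1\le l\le k).
\]
For $l=1$ this is a positive multiple of some $g_j$. Multiplying $x^\alpha$ by a further variable $x_j$ adds $2a^{-2|\alpha|-2}x^{2\alpha}(g_j+g_n)$ to $\phi_\alpha$, and this term lies in $\mathcal Q$ when $|\alpha|<k$. The claim follows by induction.

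Any $\gamma\in W_D$ splits as $\alpha+\beta$ with $1\le|\alpha|,|\beta|\le k$. Therefore
\begin{equation}\label{eq:cert}
\frac{x_n^2}{a^2}-\frac{x^\gamma}{a^D}=\frac12\Big(\frac{x^\alpha}{a^{|\alpha|}}-\frac{x^\beta}{a^{|\beta|}}\Big)^2+\frac{\phi_\alpha+\phi_\beta}2\in\mathcal Q.
\end{equation}
Adding $2g_n/a^2$ shows that $a^D-x^\gamma\in\mathcal Q$.

For $\mathcal S\subset W_D$ with $|\mathcal S|\le1$, let $f=-c\sum_{\gamma\in\mathcal S}x^\gamma$. If $\mathcal S=\emptyset$, then $\lambda_k=f^\star=f(0)=0$. If $\mathcal S=\{\gamma\}$, then $\lambda_k=f^\star=-ca^D\le-3\eps_0$. A minimizer has the value $a$ on $\supp\gamma\cup\{n\}$ and $0$ elsewhere, so its $\ell_1$-norm is $(D+1)a\le1/2$. Conditions \eqref{eq:check} hold, and the search bound gives $\Omega(n^{D/2})$ quantum and $\Omega(n^D)$ classical queries.

For the dependence on $m$, take $f=cx_1$ and $\mathcal S\subset\{1,\dots,m\}$ with $|\mathcal S|\le1$. Let $g_i=(x_1+a/2)/2$ for $i\in\mathcal S$ and $g_i=(x_1+a)/2$ otherwise. The relaxation is exact, with value $-ca/2$ or $-ca$ and a minimizer of $\ell_1$-norm at most $a$. On $\supp\mu$ we have $g_i\ge a/8$, so \eqref{eq:check} holds. The two values differ by at least $3\eps_0$. The search bound gives $\Omega(\sqrt m)$ quantum and $\Omega(m)$ classical queries.

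\smallskip
(iv) Use the quadratic constraints of (iii), and let $t=\lfloor c/(3\eps)\rfloor$. Then $1\le t\le n/3\le|W_D|/2$. For $\mathcal S\subset W_D$ with $|\mathcal S|\le t$, let
\[
f=3\eps\Big(t\,a^{D-2}x_n^2-\sum_{\gamma\in\mathcal S}x^\gamma\Big).
\]
By \eqref{eq:cert}, $f\in\mathcal Q$. The origin is feasible, so $\lambda_k=f^\star=f(0)=0$. Also $|f|\le6\eps t\le2c$ on $[-1,1]^n$, so \eqref{eq:check} holds. An $\eps$-solution determines $\mathcal S$, and the constraints do not depend on $\mathcal S$. The counting bound gives $\Omega(\sqrt{tn^D})=\Omega(n^{D/2}\eps^{-1/2})$ queries to $f$.
\end{proof}

\end{document}
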